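\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nA}[1]{\|#1\|_A}
\newcommand{\nAi}[1]{\|#1\|_{A^{-1}}}

\title{Minimizing convex quadratics with optimal inexact Krylov methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how well a convex quadratic can be minimized with $k$
inexact matrix-vector products, for every nondecreasing sequence of tolerances
and every compact set known to contain the spectrum. The smallest worst-case
error of any method, adaptive and randomized ones included, equals the largest
distance from the solution to the Krylov subspace of a single perturbed matrix.
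Errors that change at every iteration thus cost no more than one fixed backward
error. The optimum is attained by a recurrence without inner products, obtained
by semidefinite programming. The same identity holds for nonsymmetric systems
and matrix functions. We deduce the optimal number of products for every
spectrum up to an absolute constant, a limit on how fast any method can relax
its accuracy, and a low-accuracy method that adapts to an unknown spectrum.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} q(x)=\tfrac12x^TAx-b^Tx ,
\end{equation}
with $A$ symmetric positive definite and solution $x_*=A^{-1}b$, when $A$ is
accessible only through inexact products
\begin{equation}\label{prod}
c_j=(A+E_j)p_j,\qquad j=0,\dots,k-1 .
\end{equation}
This happens when a product hides an inner iteration or a coarse model, or is
computed in low precision. Accuracy then has a price, and one wants to know
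what a given amount of it can buy.

Gratton, Simon, Titley-Peloquin and Toint \cite{GSTT} studied conjugate
gradients (CG) in this setting. Since
$q(x)-q(x_*)=\frac12\nA{x-x_*}^2$, they impose tolerances in the primal-dual
norm,
\begin{equation}\label{pd}
\|E_j\|_{A^{-1},A}=\|A^{-1/2}E_jA^{-1/2}\|_2\le\omega_j .
\end{equation}
They prove that the true and recurred residuals stay close if the iterations
share an inaccuracy budget. The tolerances may grow as the residual decreases,
as in earlier relaxation strategies \cite{BF,SS,ES}. That the residual does
decrease is an assumption of their analysis, apart from the finite termination
given by reorthogonalization. The basic question therefore remains: what
decrease of $q$ can be guaranteed with $k$ products of given accuracies, and by
which method?

If all the $E_j$ were equal to one matrix $E$, this would be a question about
polynomials in $A+E$, for which good tools exist \cite{SEM}. The usual analysis
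reduces to that case, since the inexact Arnoldi process with basis $v_j$ is
exact for $A+\sum_jE_jv_jv_j^T$ \cite{SS}. But this perturbation can exceed the
individual errors by a factor $\sqrt k$ in the Euclidean norm, and by a factor
of order $k$ in the norm (\ref{pd}); see Section~\ref{s:ex}. General guarantees
for inexact or finite precision Krylov methods require tolerances that shrink
with the iteration count or the dimension \cite{GGL,Gre,MMS}. Bounds free of
such factors are known for particular methods with inexact preconditioning, in
terms of an interval or a field of values \cite{GO,GY,GN}.

As for lower bounds, the complexity with exact products is governed by
polynomial approximation \cite{Nem}; see \cite{DEM,CEMMU} for recent
developments. With inexact products, a fixed perturbation is one possible
adversary. Vasin and Gasnikov \cite{VG} recently combined it with potential
theory to obtain lower bounds for gradient methods with relative errors. We
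show that, against the right method, this adversary is exactly the worst one.

{\bf Contributions.}
The main result is Theorem~\ref{main}. For a constant tolerance $\omega$ and
matrices with eigenvalues in a given set, it states that
\[
\min_{\text{methods}}\ \sup_{A,\,b,\,E_0,\dots,E_{k-1}}
\frac{q(x)-q(x_*)}{|q(x_*)|}
=\sup_{A,\,b,\,E}\ \min_{x\in\K_{k+1}(A+E,b)}\frac{q(x)-q(x_*)}{|q(x_*)|},
\]
where $E$ and all the $E_j$ have primal-dual norm at most $\omega$. Nothing is
lost in the error, the tolerance or the number of products. The theorem covers
every relaxation schedule, other norms, and nonsymmetric matrices. In
Section~\ref{s:quad} we compute the optimal method for (\ref{prob}), express
its cost through a scalar approximation problem, bound the admissible rate of
relaxation, and remove the need to know the spectrum. Section~\ref{s:ex} gives
examples. As in \cite{GSTT}, only the products with $A$ are inexact, and only
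they are counted.

{\bf Notations.}
For symmetric positive definite $M$ and $N$, we set $\|v\|_M=\|M^{1/2}v\|_2$
and $\|E\|_{N,M}=\sup_{v\ne0}\|Ev\|_N/\|v\|_M$. We write $X\succeq0$
($X\succ0$) if $X$ is symmetric positive semidefinite (definite), and
$\K_j(B,b)$ for the span of $b,\dots,B^{j-1}b$. A polynomial $s$ is identified
with the vector $(s_0,s_1,\dots)^T$ of its coefficients, and $e_1,e_2,\dots$ is
the canonical basis.

\section{Analysis of inexact Krylov methods}\label{s:main}

The optimal method is an Arnoldi-type recurrence whose coefficients are fixed
in advance.

\begin{algorithm}
\caption{Inexact Krylov method with a prescribed basis}\label{alg}
\begin{algorithmic}
\State Given $b$, monic polynomials $\varphi_j$ of degree $j=0,\dots,k$, and a
polynomial $s$ of degree at most $k$,
\State {\it (1)}~~Write $z\varphi_j=\varphi_{j+1}+\sum_{i\le j}h_{ij}\varphi_i$
and $s=\sum_j\xi_j\varphi_j$, and set $p_0=b$
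\For{$j=0,\dots,k-1$}
\State {\it (2)}~~$c_j=(A+E_j)p_j$
\State {\it (3)}~~$p_{j+1}=c_j-\sum_{i\le j}h_{ij}p_i$
\EndFor
\State {\it (4)}~~Return $x=\sum_{j\le k}\xi_jp_j$
\end{algorithmic}
\end{algorithm}

If all the $E_j$ equal $E$, the output is $s(A+E)b$ whatever the basis
$\varphi_j$. We use the freedom in the basis to neutralize the variation of the
errors.

It costs nothing to work in a general framework. An \emph{instance} consists of
a square matrix $A$, vectors $b$ and $x_*$, and symmetric positive definite
matrices $M,N,Q$, all real and of the same order. The task is to approximate
$x_*$ in the $Q$-norm using $k\ge1$ products (\ref{prod}) with
\begin{equation}\label{tol}
\|E_j\|_{N,M}\le\omega_j,\qquad 0<\omega_0\le\omega_1\le\dots\le\omega_{k-1}.
\end{equation}
Since $E_j$ may have rank one, any $c_j$ with
$\|c_j-Ap_j\|_N\le\omega_j\|p_j\|_M$ can be returned.

For $\alpha\in[0,1]$, the \emph{$\alpha$-sum} of two instances is formed by
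taking the direct sums of their matrices and stacking their vectors with weights
$\sqrt\alpha$ and $\sqrt{1-\alpha}$. A \emph{class} is a set $\mathcal F$ of
instances that is closed under $\alpha$-sums and orthogonal changes of basis,
on which $\|x_*\|_Q$ is bounded, and that contains an instance of order one
with $b\neq0$. For a nonempty compact $\Sigma\subset(0,\infty)$, problem
(\ref{prob}) gives the class $\mathcal Q(\Sigma)$ in which $A$ is symmetric
with eigenvalues in $\Sigma$ and
\[
M=Q=A,\qquad N=A^{-1},\qquad x_*=A^{-1}b,\qquad\nAi b\le1 .
\]
On this class, an error bound $\eps$ for Algorithm~\ref{alg} means, by scaling,
that $q(x)-q(x_*)\le\eps^2|q(x_*)|$ for every $b$.

A \emph{method} is any measurable procedure, possibly randomized, that knows
$\mathcal F$, the $\omega_j$ and $b$, chooses each $p_j$ from the earlier
answers, and returns a vector $x$. Its \emph{worst-case error} is the supremum
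of the expectation of $\|x-x_*\|_Q$ over $\mathcal F$ and over all errors
satisfying (\ref{tol}), where $E_j$ may depend on $p_0,\dots,p_j$.

Finally, a single matrix $E$ is \emph{admissible} for an instance if
$\|E\|_{N,M}\le\omega_{k-1}$ and
\[
\|Ev\|_N\le\omega_j\|v\|_M\quad\text{for all }v\in\K_{j+1}(A+E,b),\quad
j=0,\dots,k-1 .
\]
For a constant tolerance this just says $\|E\|_{N,M}\le\omega$. We define
\begin{equation}\label{eps}
\eps_k=\sup_{\mathcal F}\ \sup_{E\text{ admissible}}\
\min_{x\in\K_{k+1}(A+E,b)}\|x-x_*\|_Q .
\end{equation}

Fixed and varying errors can be described in the same terms. A
\emph{trajectory} is an instance together with a matrix $Y=[y_0,\dots,y_k]$ in
which $y_0=b$ and the other columns are arbitrary. We attach to it the defects
$f_j=y_{j+1}-Ay_j$ and
\[
G=(y_i^TMy_l)_{0\le i,l<k},\qquad \Gamma=(f_i^TNf_l)_{0\le i,l<k},\qquad
\psi(s)=\|Ys-x_*\|_Q^2 .
\]
For $0\le j<k$, let $\Phi_j$ be the leading block of order $j+1$ of
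$\omega_j^2G-\Gamma$. The first lemma is a form of Douglas' factorization lemma
\cite{Dou}.

\begin{lemma}\label{fixed}
A trajectory satisfies $\Phi_j\succeq0$ for all $j$ if and only if
$y_j=(A+E)^jb$, $j=0,\dots,k$, for an admissible $E$. This $E$ can be chosen to
vanish on the $M$-orthogonal complement of $\K_k(A+E,b)$.
\end{lemma}

\begin{proof}
The condition $\Phi_j\succeq0$ says that
$\|\sum_{i\le j}a_if_i\|_N\le\omega_j\|\sum_{i\le j}a_iy_i\|_M$ for all $a$.
It holds if $f_i=Ey_i$ with $E$ admissible. Conversely, the condition for
$j=k-1$ shows that $Ey_i=f_i$ defines a linear map on the span of
$y_0,\dots,y_{k-1}$. Extend it by zero on the $M$-orthogonal complement. Then
$y_{i+1}=(A+E)y_i$, and $E$ is admissible.
\end{proof}

A fixed perturbation thus satisfies matrix inequalities, whereas $k$ unrelated
errors satisfy only $k$ scalar ones. The key observation is that the basis can
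be chosen so that these scalar inequalities imply any one prescribed linear
consequence of the matrix inequalities.

\begin{lemma}\label{basis}
Let $W_j\succeq0$ be of order $j+1$, $j=0,\dots,k-1$. There exist a basis
$\varphi_0,\dots,\varphi_k$ and numbers $d_j\ge0$, depending only on the $W_j$,
with the following property. Every run of Algorithm~\ref{alg}, with any $s$ and
any errors, determines a trajectory $Y$, computable from $p_0,\dots,p_k$, such
that $x=Ys$ and
\begin{equation}\label{key}
\sum_j\Tr(W_j\Phi_j)\ \ge\
\sum_jd_j\left(\omega_j^2\|p_j\|_M^2-\|E_jp_j\|_N^2\right).
\end{equation}
\end{lemma}

\begin{proof}
Pad the $W_j$ with zeros to order $k$, number rows and columns from $0$, and
set
\begin{equation}\label{W}
W=\sum_jW_j,\qquad \widehat W=\sum_j\omega_j^2W_j .
\end{equation}
Symmetric elimination, starting from the last row, gives
$W=\sum_jd_jt_jt_j^T$ with $d_j\ge0$ and $[t_0,\dots,t_{k-1}]$ unit upper
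triangular. (A zero pivot comes with a zero row. We then take $d_j=0$ and the
corresponding canonical vector for $t_j$.)

Let $D_j=W_j-d_jt_jt_j^T$. We claim that $\sum_{i\le j}D_i\preceq0$ for each
$j$. The quadratic form of this matrix at a vector $v$ involves only
$v_0,\dots,v_j$. We may therefore change $v_{j+1},v_{j+2},\dots$ in turn so that
$t_i^Tv=0$ for all $i>j$. Then
\[
\sum_{i\le j}v^TW_iv\le v^TWv=\sum_{i\le j}d_i(t_i^Tv)^2 ,
\]
which proves the claim. Since $\sum_jD_j=0$ and the tolerances are
nondecreasing, summation by parts yields
\begin{equation}\label{abel}
\widehat W-\sum_j\omega_j^2d_jt_jt_j^T
=-\sum_{j\le k-2}(\omega_{j+1}^2-\omega_j^2)\sum_{i\le j}D_i\ \succeq\ 0 .
\end{equation}

Let $\varphi_j$ have the coefficients $t_j$ for $j<k$, and let
$\varphi_k=z\varphi_{k-1}$. Given a run, define a linear map $\mathcal L$ on the
polynomials of degree at most $k$ by $\mathcal L\varphi_j=p_j$, and put
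$y_i=\mathcal Lz^i$. Then $y_0=b$ and $x=\mathcal Ls=Ys$. Step~3 shows that
$\mathcal L(z\varphi_j)=c_j$. Hence
\[
\sum_i(t_j)_iy_i=p_j,\qquad\sum_i(t_j)_if_i=c_j-Ap_j=E_jp_j ,
\]
so that $t_j^TGt_j=\|p_j\|_M^2$ and $t_j^T\Gamma t_j=\|E_jp_j\|_N^2$. The left
side of (\ref{key}) equals $\Tr(\widehat WG)-\Tr(W\Gamma)$. The result now
follows from (\ref{abel}) and $G\succeq0$.
\end{proof}

By convex duality, one linear consequence is all we need.

\begin{lemma}\label{dual}
Let $\mathcal C$ be a convex set of tuples $(\psi,X_1,\dots,X_r)$, where $\psi$
is a nonnegative convex quadratic function on $\R^{k+1}$ and the $X_i$ are
symmetric matrices. Call a tuple feasible if all $X_i\succeq0$. Suppose that
$\min\psi\le\gamma$ for every feasible tuple, and that some tuple has $\psi$
coercive and all $X_i\succ0$. Then there exist $s$ and $W_i\succeq0$ such that
\[
\psi(s)+\sum_i\Tr(W_iX_i)\le\gamma\quad\text{on all of }\mathcal C .
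\]
\end{lemma}

\begin{proof}
Take finitely many feasible tuples, including the coercive one, with functions
$\psi_l$. The minimax theorem \cite{Sio} and the convexity of the feasible set
give
\[
\min_s\max_l\psi_l(s)=\max_{\alpha_l\ge0,\ \sum\alpha_l=1}\ \min_s
\sum_l\alpha_l\psi_l(s)\le\gamma .
\]
So the closed sets $\{\psi\le\gamma\}$ of the feasible tuples have the finite
intersection property. One of them is compact, hence they have a common point
$s$.

The convex set of all $(\psi(s),X_1,\dots,X_r)$ therefore misses the open convex
set $\{(a,X_1,\dots,X_r):a>\gamma,\ X_i\succ0\}$. A separating hyperplane gives
$w\ge0$ and $W_i\succeq0$, not all zero, with
$w\psi(s)+\sum_i\Tr(W_iX_i)\le w\gamma$ on $\mathcal C$. The tuple with all
$X_i\succ0$ excludes $w=0$, and we divide by $w$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every class $\mathcal F$ and all tolerances as in (\ref{tol}), the following
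hold.
\begin{enumerate}
\item[(i)] There exist $\varphi_0,\dots,\varphi_k$ and $s$ for which
Algorithm~\ref{alg} returns $x$ with $\|x-x_*\|_Q\le\eps_k$, for every instance
in $\mathcal F$ and all errors satisfying (\ref{tol}).
\item[(ii)] No method has a worst-case error smaller than $\eps_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mathcal C$ be the set of tuples $(\psi,\Phi_0,\dots,\Phi_{k-1})$ of
all trajectories with an instance in $\mathcal F$. Stacking two trajectories
with weights $\sqrt\alpha$ and $\sqrt{1-\alpha}$ gives a trajectory of the
$\alpha$-sum, whose tuple is the corresponding convex combination. Thus
$\mathcal C$ is convex.

From the instance of order one, sums with $\alpha=1$ produce an instance of
order $k+1$ with $A=\lambda I$ and $b$ a nonzero multiple of $e_1$. Let $E$ be a
positive multiple of the down-shift matrix with $\|E\|_{N,M}<\omega_0$. The
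vectors $y_j=(A+E)^jb$ are linearly independent, so $\psi$ is coercive and all
$\Phi_j\succ0$. We call this the \emph{reference trajectory}.

By Lemma~\ref{fixed}, $\min\psi\le\eps_k^2$ for every feasible tuple.
Lemma~\ref{dual} gives $s$ and $W_j\succeq0$ such that
\begin{equation}\label{cert}
\psi(s)+\sum_j\Tr(W_j\Phi_j)\le\eps_k^2\quad\text{for every trajectory.}
\end{equation}
With the basis of Lemma~\ref{basis}, every run therefore satisfies
\begin{equation}\label{budget}
\|x-x_*\|_Q^2\le\eps_k^2+
\sum_jd_j\left(\|E_jp_j\|_N^2-\omega_j^2\|p_j\|_M^2\right),
\end{equation}
and the sum is nonpositive under (\ref{tol}).

(ii) Let $0<\delta<\eps_k$. Take a feasible trajectory with $\min\psi>\delta^2$
and stack it with the reference trajectory, giving the latter a small weight. By
Lemma~\ref{fixed} we obtain an instance, of order $n_0$ say, a matrix $E$ and a
number $\sigma<1$ with these properties, where $\K_j=\K_j(A+E,b)$:
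\[
\dim\K_{k+1}=k+1,\qquad\min_{u\in\K_{k+1}}\|u-x_*\|_Q\ge\delta,
\]
and $\|Eu\|_N\le\sigma\omega_j\|u\|_M$ on $\K_{j+1}$ for $j<k$.

Append $n-n_0$ copies of the instance of order one, with weight zero, and extend
$E$ by zero. On the appended subspace $\mathcal W$ we have $A=\lambda I$, and
$M,N,Q$ are fixed multiples of $I$. Apply a uniformly random orthogonal change
of basis to all these objects.

Set $p_k=x$, and for $0\le j\le k$ write $p_j=u_j+v_j+w_j$, where $u_j$ and
$w_j$ are the Euclidean projections on $\K_{j+1}$ and $\mathcal W$. Answer query
$j<k$ by
\[
c_j=(A+E)u_j+\lambda(p_j-u_j).
\]
This answer is a function of $p_j$ and $y_0,\dots,y_{j+1}$. By induction, $p_j$
depends only on $y_0,\dots,y_j$ and the random seed of the method. Given these,
$\mathcal W$ is a uniformly random subspace of $\K_{j+1}^\perp$ of codimension
less than $n_0$. Hence, for any fixed $\tau>0$, the event
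\[
\|v_j\|_2\le\tau\|w_j\|_2\qquad(j=0,\dots,k)
\]
has probability tending to one as $n\to\infty$.

Let $C$ denote constants independent of $n$ and $\tau$. By the block structure,
$\|u_j+v_j\|_M\le\|p_j\|_M$ and $\|w_j\|_2\le C\|p_j\|_M$. On the event above,
\[
\|c_j-Ap_j\|_N=\|Eu_j+(\lambda I-A)v_j\|_N\le(\sigma\omega_j+C\tau)\|p_j\|_M ,
\]
so the answers obey (\ref{tol}) if $\tau$ is small. Replacing any answer that
violates (\ref{tol}) by the exact product gives a valid adversary and changes
nothing on this event. There we also have, in the same way,
\[
\delta\le\|u_k-x_*\|_Q\le(1+C\tau)\|x-x_*\|_Q .
\]
Some change of basis gives an expected error at least as large as the average.
Let $n\to\infty$, then $\tau\to0$, then $\delta\to\eps_k$.
\end{proof}

We make four comments on this theorem.
\begin{enumerate}
\item Inequality (\ref{budget}) holds for arbitrary errors. It is an inaccuracy
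budget in the spirit of \cite{GSTT}, in that accuracy saved in one product may
be spent in another. Here the budget controls the whole error, not only the
residual gap.
\item Algorithm~\ref{alg} stores $k+1$ vectors, like CG with
reorthogonalization, but computes no inner products.
\item Monotonicity in (\ref{tol}) cannot be dropped. If $k=2$, $\omega_0=1$ and
$\omega_1$ is tiny in (\ref{pd}), admissible matrices are tiny, yet the first
product may return zero.
\item The tools have precedents. Matrix multipliers for a repeated perturbation,
and convexity obtained by superposition, come from robust control \cite{PD,MT}.
Direct sums relate ideal and worst-case GMRES in \cite{FJKM}. The claim in
Lemma~\ref{basis} is the extremal property of Schur complements \cite{And}.
Drori and Taylor \cite{DT} derive first-order methods from dual multipliers, and
low-sensitivity realizations of a polynomial are classical in filter design
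\cite{VM}. The rotation argument in (ii) follows \cite{Nem,WS}. What appears to
be new is that the triangular factor of the multiplier tells which vectors to
multiply by $A$.
\end{enumerate}

\section{Optimal methods for convex quadratics}\label{s:quad}

In this section the class is $\mathcal Q(\Sigma)$, so that the errors are
measured as in (\ref{pd}).

\subsection{Computing the recurrence}

Let $S_0=[I\ \ 0]$ and $S_1=[0\ \ I]$ be of size $k\times(k+1)$, and let $W$ and
$\widehat W$ be as in (\ref{W}).

\begin{theorem}\label{sdp}
The number $\eps_k^2$ is the minimum of $\gamma$ over all $\gamma$,
$s\in\R^{k+1}$ and $W_j\succeq0$ such that, for every $\lambda\in\Sigma$,
\[
\begin{pmatrix}
\gamma e_1e_1^T+(S_1-\lambda S_0)^TW(S_1-\lambda S_0)
-\lambda^2S_0^T\widehat WS_0&\lambda s-e_1\\
(\lambda s-e_1)^T&1\end{pmatrix}\succeq0 .
\]
Any minimizer yields an optimal method through Lemma~\ref{basis}.
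\end{theorem}

\begin{proof}
A trajectory of order one with $A=\lambda$ is a row vector $y^T$, whose defects
form the vector $(S_1-\lambda S_0)y$. Taking a Schur complement and dividing by
$\lambda$, the constraint says that
\[
\psi(s)+\sum_j\Tr(W_j\Phi_j)\le\gamma\nAi b^2\quad\text{for all }y .
\]
By homogeneity and continuity, (\ref{cert}) gives this with $\gamma=\eps_k^2$.
Conversely, summing over an eigenbasis of $A$ extends the inequality to
trajectories of any order. Applied to feasible ones it gives
$\eps_k^2\le\gamma$, and for $\gamma=\eps_k^2$ it gives (\ref{cert}).
\end{proof}

The program does not depend on $n$. Its constraint is a quadratic matrix
polynomial in $\lambda$, so it reduces to a finite semidefinite program when
$\Sigma$ is a finite union of intervals \cite{DS}.

\subsection{The number of products for a given spectrum}

With exact products, one seeks residual polynomials that are small on $\Sigma$.
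With a constant tolerance $\omega$, the right set is
\[
\Lambda_\omega(\Sigma)=\bigcup_{\lambda\in\Sigma}
\{z\in\mathbb C:|z-\lambda|\le\omega\lambda\},
\]
which also underlies the lower bounds of \cite{VG}. Let $m_\omega(\Sigma)$ be
the least degree of a real polynomial $R$ with $R(0)=1$ and $|R|\le\omega$ on
$\Lambda_\omega(\Sigma)$.

\begin{theorem}\label{count}
Let all tolerances equal $\omega\le1/10$, and let $k_*$ be the least $k\ge1$ for
which some method guarantees $q(x)-q(x_*)\le4\omega^2|q(x_*)|$ on
$\mathcal Q(\Sigma)$. Then
\[
\tfrac13m_\omega(\Sigma)-1\le k_*\le12\,m_\omega(\Sigma).
\]
\end{theorem}

\begin{proof}
Write $m=m_\omega(\Sigma)$ and $\Lambda=\Lambda_\omega(\Sigma)$. By
Theorem~\ref{main}, $k_*$ is the least $k$ with $\eps_k\le2\omega$.

For the lower bound, take $s$ from (\ref{cert}) with $k=k_*$. Let
$z=\lambda(1+\zeta)$ with $\lambda\in\Sigma$ and $|\zeta|\le\omega$. On
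$\R^2=\mathbb C$, take $A=\lambda I$ and let $E$ be multiplication by
$\lambda\zeta$. Then (\ref{cert}) gives $|1-\lambda s(z)|\le2\omega$, so
\[
|1-zs(z)|=|(1+\zeta)(1-\lambda s(z))-\zeta|\le3.2\,\omega .
\]
The cube of $1-zs$ is bounded by $\omega$ on $\Lambda$, whence $m\le3(k_*+1)$.

For the upper bound, we first build a polynomial that is small on a
neighbourhood of $\Lambda$. Let $R=\prod_{i=1}^m(1-\zeta_iz)$ be as in the
definition of $m$. For $z\in\Lambda$, the point $1/z$ lies in the convex sector
$|\arg\zeta|\le\arcsin\omega$. Projecting each $\zeta_i$ on this sector keeps
$R$ real and does not increase $|1-\zeta_iz|=|z|\,|1/z-\zeta_i|$. After this,
and a rescaling of $\Sigma$, we may assume that $\sum\zeta_i=1$ and
$\sum|\zeta_i|\le1.01$. Then $|R(z)-1|\le e^{1.01|z|}-1$, which forces
$\lambda\ge0.6$ on $\Sigma$.

Apply Hadamard's three-circle theorem with centre $\lambda\in\Sigma$ and radii
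$\omega\lambda$, $\omega(\lambda+\frac14)$ and $\lambda$. With
$\theta=\ln(1+\frac1{4\lambda})/\ln\frac1\omega$, on the middle circle
\[
|R|\le\omega^{1-\theta}e^{2.02\lambda\theta}
\le\omega\Big(1+\frac1{4\lambda}\Big)e^{0.22}\le2\omega .
\]
Thus $|R|\le2\omega$ on $\Lambda^+=\{z:\dist(z,\Lambda)\le\omega/4\}$. On this
set $|z|\ge\frac12$ and $|\arg z|\le1.5\,\omega$. The polynomial
$\widehat R=R^8\,((1-R)/z)^4$ has degree less than $12m$ and satisfies
\[
\widehat R(0)=1,\qquad
|\widehat R(z)|\le2.08\,(2\omega)^8|z|^{-4}\quad\text{on }\Lambda^+ .
\]

Next let $E$ be admissible, $\Delta=A^{-1/2}EA^{-1/2}$, and
\[
\widehat B=A^{-1/2}(A+E)A^{1/2}=(I+\Delta)A .
\]
Suppose $\dist(z,\Lambda)\ge t>0$. Let $v$ be a complex unit vector and
$a=\|(\widehat B-z)v\|_2$. Since $|z-\lambda|\ge\omega\lambda+t$ on $\Sigma$,
\[
\omega^2\|Av\|_2^2+t^2\le\|(A-z)v\|_2^2\le(a+\omega\|Av\|_2)^2 ,
\]
that is, $t^2\le a(a+2\omega\|Av\|_2)$. In particular the eigenvalues of
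$\widehat B$ lie in $\Lambda$. Now take $t=\omega/8$ and $|z|\ge\frac12$. If
$a\le t$, the bound $0.9\|Av\|_2\le|z|+a$ gives
$a+2\omega\|Av\|_2\le3\omega|z|$. So in all cases $a\ge\omega/(192|z|)$, and
$\|(\widehat B-z)^{-1}\|_2\le192|z|/\omega$.

Let $\chi(z)=\min\{1,\max\{0,2-8\dist(z,\Lambda)/\omega\}\}$, for which
$|\bar\partial\chi|\le4/\omega$. The Cauchy--Pompeiu formula expresses
$\widehat R(\widehat B)$ as the area integral
$\frac1\pi\iint\bar\partial\chi\,\widehat R(z)(\widehat B-z)^{-1}$. As
$\iint_{\Lambda^+}|z|^{-3}\le6\omega$,
\[
\|\widehat R(\widehat B)\|_2\le\frac1\pi\cdot\frac4\omega\cdot\frac{192}\omega
\cdot2.08\,(2\omega)^8\cdot6\omega\le0.8\,\omega .
\]

Finally take $s=(1-\omega^2)(1-\widehat R)/z$ and $x=s(A+E)b$. Then
\[
A^{1/2}(x_*-x)=\Big[(\omega^2I+\Delta)(I+\Delta)^{-1}
+(1-\omega^2)(I+\Delta)^{-1}\widehat R(\widehat B)\Big]A^{-1/2}b .
\]
The first matrix in the bracket has norm at most $\omega$, because
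\[
\omega^2\|(I+\Delta)v\|_2^2-\|(\omega^2I+\Delta)v\|_2^2
=(1-\omega^2)(\omega^2\|v\|_2^2-\|\Delta v\|_2^2)\ge0 .
\]
The second has norm at most $0.8\,\omega(1+\omega)\le\omega$. Hence
$\eps_{12m}\le2\omega$.
\end{proof}

Using powers of $\widehat R$ in the last step shows that
$\lim_k\eps_k\le\omega$. A relative accuracy $\epsilon$ in $q$ can therefore be
reached with any constant tolerance $\omega<\sqrt\epsilon$ (and
$\omega\le1/10$), however many iterations this takes.

\subsection{How fast the accuracy can be relaxed}

Relaxation strategies take $\omega_j$ proportional to the target accuracy
divided by the current residual \cite{BF,SS,ES,GSTT}. We show that a rule of
this form is necessary for every method. We also show that one is sufficient
with a logarithmic safety factor in place of a share of a budget spread over all
iterations.

Let $\eps_j$ be the optimal error (\ref{eps}) for the first $j$ products, with
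$E=0$ when $j=0$. Let
\[
\rho_j=\sup\ \min_{x\in\K_j(A+E,b)}\nAi{b-(A+E)x},
\]
with the supremum taken as in (\ref{eps}). This is the worst-case minimal
residual of an \emph{exact} iteration on the perturbed matrix.

\begin{theorem}\label{relax}
\begin{enumerate}
\item[(i)] For all $j<k$, we have $\omega_j\eps_j\le(1+2\omega_j)\eps_k$.
\item[(ii)] If $\omega_{k-1}\le\frac12$ and $\rho_k\le2^{-\ell}$ for an integer
$\ell\ge1$, then $\eps_k\le2^{-\ell}+4\ell\max_{j<k}\omega_j\rho_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take an instance and an $E$ admissible for the first $j$ tolerances. Write
$B=A+E$ and $\K_i=\K_i(B,b)$. By Lemma~\ref{fixed} we may assume that $E$
vanishes on the $A$-orthogonal complement of $\K_j$. Let $\delta$ be the
$A$-distance from $x_*$ to $\K_{j+1}$, and suppose $\delta>0$. Choose
$g\perp\K_{j+1}$ with $\nAi g=1$ and $g^Tx_*=\delta$. With $L=\max\Sigma$ and
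$\sigma=\omega_j/(1+\omega_j)$, set
\[
\tilde A=\begin{pmatrix}A&0\\0&L\end{pmatrix},\qquad
\tilde b=\begin{pmatrix}b\\0\end{pmatrix},\qquad
\tilde E=\begin{pmatrix}E&0\\\sigma L^{-1/2}g^T(B-LI)&0\end{pmatrix}.
\]
The last row of $\tilde E$ vanishes on $\K_j$. Its primal-dual norm is at most
$\omega_j$, since $\nA{(B-LI)v}\le L(1+\omega_j)\nA v$. The two block rows act
on $A$-orthogonal subspaces, so $\tilde E$ has primal-dual norm at most
$\omega_j$. By induction on the degree, every polynomial $s$ satisfies
\[
s(\tilde A+\tilde E)\tilde b=\big(x,\ \sigma L^{-1/2}g^Tx\big),\qquad x=s(B)b .
\]
The first $j$ Krylov subspaces are thus unchanged, and $\tilde E$ is admissible
for all $k$ tolerances. Hence some such $x$ has $\nA{x-x_*}\le\eps_k$ and
$\sigma|g^Tx|\le\eps_k$. It follows that $\delta=g^Tx_*\le(1+1/\sigma)\eps_k$,
and we take the supremum of $\delta$.

(ii) Fix an instance and an admissible $E$, and let $B=A+E$. For
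$0\le i\le\ell$, let $j_i$ be the first index with $\rho_{j_i}\le2^{-i}$, and
let $x_i$ minimize $\nAi{b-Bx}$ over $\K_{j_i}(B,b)$. Then $x_0=0$. If
$j_i=j_{i-1}$, then $x_i=x_{i-1}$. Otherwise Pythagoras' theorem gives
\[
\nA{x_i-x_{i-1}}\le2\nAi{B(x_i-x_{i-1})}\le4\cdot2^{-i}<4\rho_{j_i-1},
\]
so $\nAi{E(x_i-x_{i-1})}\le4\omega_{j_i-1}\rho_{j_i-1}$ by admissibility. Sum
over $i$ and use $\nA{x_\ell-x_*}\le\nAi{b-Bx_\ell}+\nAi{Ex_\ell}$.
\end{proof}

\subsection{Adapting to an unknown spectrum}

Unlike CG, Algorithm~\ref{alg} profits from a clustered spectrum only if it is
told about it. The same duality yields a method that finds the clusters itself.
Suppose we know only that the eigenvalues lie in $[1,\kappa]$, with
$\kappa\ge2$. Fix $\eta\in(0,1/10]$ and set
\[
\nu=\frac{\ln(2\kappa)}\eta,\qquad\omega=\frac1{400\,\nu^2},\qquad
h=\frac\eta5 .
\]
Let $\Theta$ be the set of points $\kappa e^{-ih}$, $i=0,1,\dots$, that lie in
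$[1,\kappa]$. Their number $J$ satisfies $2\le J\le5\nu$. Call two positive
numbers \emph{close} if their logarithms differ by at most $2h$. For
$\theta\in\Theta$, let $\Pi_\theta$ be the spectral projector of $A$ for the
eigenvalues that are not close to $\theta$, and attach to each trajectory the
matrix
\[
X_\theta=Y^T(\Pi_\theta-I/J)Y .
\]
It has a negative eigenvalue only if the range of $Y$ contains a vector
concentrated on eigenvalues close to $\theta$.

Let $\Theta'\subseteq\Theta$ contain the points close to $\kappa$, and put
$\Lambda'=\Lambda_{2h}(\Theta')$. Let $R_0$ be a real polynomial of least degree
$m'$ with $R_0(0)=1$ and $|R_0|\le\eta$ on $\Lambda'$. Define
$w(z)=\omega^{-2}(1+\ln(1+|z|^2))^2$ and
\begin{equation}\label{k}
k=\big\lceil3m'\big(w(6\kappa)+\ln\tfrac1\omega\big)\big\rceil=O(\nu^6m').
\end{equation}

\begin{lemma}\label{dich}
Take an instance of $\mathcal Q([1,\kappa])$ and $y_j=B^jb$, where $B=A+E$ and
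$\|E\|_{A^{-1},A}\le\omega$. If $X_\theta\succeq0$ for all
$\theta\in\Theta\setminus\Theta'$, then $\min\psi\le9\omega^2$.
\end{lemma}

\begin{proof}
Let $z\notin\Lambda'$ and $r=\max\{1,|z|\}$. We first show that every $v$ in the
complex range of $Y$ satisfies
\begin{equation}\label{low}
\nAi{(B-z)v}\ge\omega r\nAi v .
\end{equation}
Suppose not, with $\nAi v=1$. Then $\nA v\le2r$ and $\nAi{(A-z)v}\le3\omega r$.
So $A$ has an eigenvalue $\lambda$ with $|\lambda-z|\le3\omega r$. This implies
$r\le2\lambda$ and $\nAi{(A-\lambda)v}\le12\omega\lambda$, and hence
$\|v\|_2^2\ge\lambda/2$. Pick $\theta\in\Theta$ with
$\lambda\le\theta\le e^h\lambda$. Since $|z-\theta|\le2h\theta$, we have
$\theta\notin\Theta'$. An eigenvalue $\lambda'$ not close to $\theta$ has
$|\ln(\lambda'/\lambda)|\ge h$, so $(\lambda'-\lambda)^2/\lambda'\ge h^2\lambda$.
Therefore
\[
\|\Pi_\theta v\|_2^2\le144(\omega/h)^2\lambda\le288(\omega/h)^2\|v\|_2^2
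<\|v\|_2^2/J ,
\]
which contradicts $X_\theta\succeq0$.

We now find $x\in\K_k(B,b)$ with $\nAi{b-Bx}\le\omega$. If the $y_j$ are
dependent, $x=B^{-1}b$ will do. Otherwise $\|R\|=\nAi{R(B)b}$ is a Hilbert norm
on the complex polynomials of degree at most $k$. With an orthonormal basis
$\phi_i$, set
\[
u(z)=\tfrac12\ln\sum_i|\phi_i(z)|^2=\ln\max_{\|R\|\le1}|R(z)| .
\]
The smallest residual is $e^{-u(0)}$. Testing with $R=1$ gives $u\ge0$. Testing
with $R=(z/2\kappa)^k$ gives $u\ge k$ on $|z|=6\kappa$. Direct differentiation
shows that the Laplacian of $u$ is
\[
\nabla^2u(z)=2e^{-2u(z)}\max\{|R'(z)|^2:\ R(z)=0,\ \|R\|\le1\}.
\]
Write such an $R$ as $(\,\cdot-z)S$. Then $|R'(z)|=|S(z)|\le e^{u(z)}\|S\|$, and
$\|S\|\le1/(\omega r)$ by (\ref{low}). So, outside $\Lambda'$,
\[
\nabla^2u\le\frac2{\omega^2r^2}\le\frac8{\omega^2(1+|z|^2)}\le\nabla^2w .
\]
Since $\Lambda'$ contains the disc $|z-\kappa|\le2h\kappa$, on the circle
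$|z|=6\kappa$ we have $|R_0|/\eta\le(3.5/h)^{m'}\le\eta^{-3m'}$. The function
\[
\frac k{3m'\ln(1/\eta)}\,\ln\frac{|R_0|}\eta-u+w
\]
is thus subharmonic on $\{|z|<6\kappa\}\setminus\Lambda'$ and at most
$w(6\kappa)$ on the boundary. The maximum principle at $z=0$ gives
$u(0)\ge k/(3m')-w(6\kappa)\ge\ln\frac1\omega$, as required. This $x$ has
$\nA x\le2$, so $\nA{x-x_*}\le\omega+\nAi{Ex}\le3\omega$.
\end{proof}

\begin{theorem}\label{adapt}
There is a deterministic iteration, depending only on $\kappa$ and $\eta$ and
using the tolerance $\omega=1/(400\nu^2)$, with the following property. Let $A$
be any symmetric matrix with eigenvalues in $[1,\kappa]$, and let $\Sigma$
consist of these eigenvalues and $\kappa$. After at most
$C\nu^7m_\eta(\Sigma)$ products, and from then on, the current approximation
satisfies $q(x)-q(x_*)\le\eta^2|q(x_*)|$. Here $C$ is an absolute constant.
\end{theorem}

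\begin{proof}
The iteration is invariant under scaling of $b$, so assume $\nAi b=1$. It
proceeds in rounds, starting with $\Theta'$ equal to the set of points of
$\Theta$ close to $\kappa$.

In each round, take $k$ from (\ref{k}). The tuples formed by $\psi$, the $\Phi_j$
and the $X_\theta$ with $\theta\notin\Theta'$, over all trajectories of
$\mathcal Q([1,\kappa])$, form a convex set. For the reference trajectory with
$A=\kappa I$, all these matrices are positive definite. By Lemmas~\ref{fixed},
\ref{dich} and~\ref{dual}, we obtain $s$ and multipliers $W_j,Z_\theta\succeq0$
for $\gamma=9\omega^2$. Run Algorithm~\ref{alg} with this $s$ and the basis of
Lemma~\ref{basis}. Then
\begin{equation}\label{round}
\nA{x-x_*}^2+\sum_{\theta\notin\Theta'}\Tr(Z_\theta X_\theta)\le9\omega^2 .
\end{equation}
Record $x$. If $\Theta'=\Theta$, stop. Otherwise compute
$a_\theta=\Tr(Z_\theta Y^TY)$ for $\theta\notin\Theta'$ and add a maximizer
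$\hat\theta$ to $\Theta'$.

If no eigenvalue is close to $\hat\theta$, then $\Pi_{\hat\theta}=I$, and the sum
in (\ref{round}) is at least $a_{\hat\theta}-\frac1J\sum_\theta a_\theta\ge0$.
In that case, and also when $\Theta'=\Theta$, the recorded vector has
$\nA{x-x_*}\le3\omega$. One of these cases occurs within $J$ rounds. Up to and
including the first such round, each point of $\Theta'$ is close to a point of
$\Sigma$. As $e^{4h}-1\le\eta$, this gives
$\Lambda'\subseteq\Lambda_\eta(\Sigma)$ and $m'\le m_\eta(\Sigma)$. These rounds
therefore use $O(\nu^7m_\eta(\Sigma))$ products.

To select among the recorded vectors, spend one product $c=(A+E)x$ on each, and
keep the one with the smallest value of $\frac12x^Tc-b^Tx$. This value differs
from $q(x)$ by at most $\omega(1+\nA{x-x_*}^2)$. Once a vector with error at
most $3\omega$ has been recorded, the error $\delta$ of the vector kept
satisfies
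\[
(\tfrac12-\omega)\delta^2\le2\omega+9(\tfrac12+\omega)\omega^2 .
\]
Hence $\delta^2\le5\omega\le\eta^2$.
\end{proof}

For fixed $\eta$, the products need only $O(\log\log\kappa)$ correct bits in the
norm (\ref{pd}). By Theorem~\ref{count}, their number is within a power of
$\log\kappa$ of what a method with tolerance $\eta$ needs when it knows
$\Sigma$. We have not tried to optimize this power.

\section{Examples}\label{s:ex}

\subsection{An orthonormal basis can be a poor choice}

Let $A=\mathrm{tridiag}(-1,2,-1)$ have order $n$, let $b=e_1$, and put
$B=A-\frac2ne_1(1,\dots,1)$. The entries of $x_*$ are $1-j/(n+1)$ and sum to
$n/2$, so $Bx_*=0$. Since $B$ is an unreduced Hessenberg matrix, the Arnoldi
process on $B$ multiplies only the vectors $\pm e_j$. On these vectors $B-A$ has
relative error less than $\sqrt2/n$ in the norms of (\ref{pd}). With that
tolerance, inexact FOM and GMRES can thus be made to work on a singular matrix.
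An admissible fixed perturbation, in contrast, changes the solution by a
relative amount $O(1/n)$.

\subsection{Finite termination is lost}

For $\Sigma=\{1,\kappa\}$, one exact product determines $x_*$. With a tolerance
$\omega\le1/10$, the polynomial $(1-z)(1-z/\kappa)^r$ shows that
$m=m_\omega(\Sigma)\le3+\ln(2\kappa)/\ln\frac1\omega$. Conversely, a polynomial
$R$ as in the definition of $m$ is bounded by $\omega(2/\omega)^m$ on
$|z|\le\kappa$. Schwarz's lemma gives
$0.9\le|R(1)-R(0)|\le2\omega(2/\omega)^m/\kappa$, so
$m\ge\ln\kappa/\ln\frac2\omega$. By Theorem~\ref{count}, the optimal number of
products is of exact order $1+\ln\kappa/\ln\frac1\omega$. When the eigenvalues
have high multiplicity, no reorthogonalization can remove this delay.

\subsection{Nonsymmetric matrices and matrix functions}

Let $\Omega\subset\mathbb C$ be compact, convex and symmetric about the real
axis, and let $\Omega_\omega$ be its closed $\omega$-neighbourhood. Let $g$ be
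analytic near $\Omega_\omega$ and real on the real axis. The real matrices with
field of values in $\Omega$, with $\|b\|_2\le1$, $x_*=g(A)b$ and $M=N=Q=I$, form
a class. Crouzeix and Palencia \cite{CP} proved that $\|f(B)\|_2$ is at most
$1+\sqrt2$ times the maximum of $|f|$ on the field of values of $B$, for $f$
analytic there. Theorem~\ref{main} therefore gives a method that, for arbitrary
errors $\|E_j\|_2\le\omega$, achieves
\[
\|x-g(A)b\|_2\le(1+\sqrt2)\min_{\deg s\le k}\max_{\Omega_\omega}|g-s|
+\sup\|g(A'+E)-g(A')\|_2 .
\]
The supremum is over $A'$ in the class and $\|E\|_2\le\omega$. It is the
sensitivity of the problem itself and does not depend on $k$.

\section{Conclusions}

We have found the exact minimax error of methods that use $k$ inexact
matrix-vector products with constant or relaxed accuracy. It is the error caused
by one fixed perturbation of the matrix. The accumulation of errors over the
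iterations is therefore a feature of the usual bases, and a suitable basis
removes it entirely. For convex quadratics, this gives the optimal method, its
cost for every spectrum, and necessary conditions and sufficient conditions on
the relaxation.

The results concern worst cases over classes of unbounded dimension, with exact
vector operations and tolerances prescribed in advance. We have not run
numerical experiments, and the program of Theorem~\ref{sdp} should be rewritten
in a better conditioned basis than the monomials before it is solved. It would
be useful to know when the optimal recurrence is close to a short one, and
whether the logarithmic losses in Theorem~\ref{adapt} are necessary.

\end{document}
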